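\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\isdef}{\stackrel{\triangle}{=}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\SG}{{\mathcal G}}
\newcommand{\SA}{{\mathcal A}}
\newcommand{\SN}{{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Inertia Threshold for the Zero-Thrust Singularity\\ in Inversion-based Control of a Bicopter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers that invert the dynamically extended equations of a bicopter are undefined at zero thrust.
This paper determines how wrong the inertia estimate $\hat J$ can be before this singularity ceases to be exceptional.
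A solution is said to collapse if its thrust vanishes in finite time while the rate of the thrust vector and the outer-loop states stay bounded.
For a constant estimate and any smooth outer loop, the collapsing initial states have measure zero if and only if $\hat J\ge J/2$, whatever the gains and the mass error.
Above the threshold, the volume of initial states that reach thrust $\eps$, within a fixed large horizon and bounded region, has exact order $\eps^{2\hat J/J-1}$.
The same threshold governs adaptive backstepping when the last error is taken in the rate of the thrust vector.
Taking that error in the thrust and roll rates gives an open set of collapsing states, even with exact initial estimates.
Dividing the latter error by the thrust makes the collapsing set null, using only the signs of the mass and inertia.
Actuator limits are not modeled.
\end{abstract}
\noindent\textbf{keywords:} dynamic extension, adaptive backstepping, singularity, inertia mismatch, bicopter.

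\section{INTRODUCTION}

A multicopter maneuvers by turning and scaling a single thrust vector, and the bicopter is the planar model of this mechanism.
A standard way to control the coupled dynamics is to make the thrust a state by dynamic extension \cite{descusse} and then apply feedback linearization \cite{hauser,mistler} or backstepping \cite{falconi}.
The resulting laws divide by the thrust, and their adaptive versions may also divide by parameter estimates.
Portella Delgado and Goel \cite{source} removed the second division for a bicopter with unknown mass and inertia by estimating reciprocal input gains, in the manner of \cite{kkk}.
They retain the assumption that the thrust does not vanish.

For feedback linearization with exact parameters, there is a good reason to accept this assumption.
The thrust vector is then a two-dimensional component of the state of a linear system, so it misses the origin for almost every initial state.
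This paper asks whether that conclusion survives an error in the inertia estimate.

Existing work mostly avoids or modifies the singularity.
Sufficient conditions for avoiding the analogous singularity of a unicycle are given in \cite{oriolo}, and regions of attraction that exclude it are estimated for a known planar quadrotor in \cite{malik}.
Other approaches use a positivity-preserving extension \cite{chang}, a bounded outer loop \cite{roza}, or a regularized inverse \cite{borisevich}, or relax the objective to practical tracking through free fall \cite{willebeek}.
We know of no earlier result on how the size of the set of singular solutions depends on a parameter error.

The main contribution is that the inertia estimate has a critical value, namely $J/2$.
We consider solutions that \emph{collapse}, that is, reach zero thrust in finite time with the rate of the thrust vector and the outer-loop states bounded.
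For every inverting controller with a constant estimate and a smooth outer loop, the collapsing initial states have measure zero exactly when $\hat J\ge J/2$.
If $0<\hat J<J/2$, the roll rate becomes infinite in finite time from an open set of initial states.
We also find the exact order of the volume of near misses, on bounded regions and horizons, including the critical case.
These results extend to axisymmetric multicopters with a nonsingular yaw moment.

We then apply the analysis to the adaptive design of \cite{source}, for references with bounded second to fourth derivatives.
Three choices of the last backstepping error satisfy the same Lyapunov inequality but behave differently at zero thrust.
The choice in \cite{source} collapses on an open set.
The second choice tracks from almost every initial state exactly when the estimate is confined above $J/2$.
The third does so without any bound on the mass or the inertia.

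Measuring singular solutions by their flux through shrinking surfaces is an idea from work on the improbability of collisions \cite{saari,aizenman,fleischer}.
Those results concern volume-preserving flows.
Here the divergence is unbounded and depends on an estimate that itself evolves singularly, and the main step is to control it.

Section \ref{sec:problem} defines the class of controllers, and Section \ref{sec:threshold} proves the threshold.
Section \ref{sec:adaptive} treats adaptive backstepping.
Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusions} closes with open questions.

\section{Problem formulation}
\label{sec:problem}

Let $r\in\BBR^2$ be the position, $\phi$ the roll angle modulo $2\pi$, $F$ the thrust, and $M$ the moment.
The equations of motion are
\begin{align}
 m\ddot r=T-mg\hat\jmath,\qquad J\ddot\phi=M,\qquad T\isdef Fb,
\end{align}
where $\hat\jmath\isdef(0,1)$ and $b\isdef(-\sin\phi,\cos\phi)$.
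The extended input is $u\isdef(\ddot F,M)$.
Let $b_\perp\isdef\rmd b/\rmd\phi$, and write $v_\parallel\isdef b^\rmT v$ and $v_\perp\isdef b_\perp^\rmT v$ for $v\in\BBR^2$.
With $\omega\isdef\dot\phi$, $p\isdef\dot F$, and $q\isdef F\omega$,
\begin{align}
 \dot T=pb+qb_\perp,\qquad
 \ddot T=(\ddot F-F\omega^2)b+(FM/J+2p\omega)b_\perp .
\end{align}
A controller that seeks $\ddot T=\nu$ using an inertia estimate $\hat J$ thus applies
\begin{align}
 \ddot F=F\omega^2+\nu_\parallel,\qquad FM=\hat J(\nu_\perp-2p\omega).
 \label{eq:dfl}
\end{align}

Only the singular terms of \eqref{eq:dfl} will matter.
Let the vector $y$ collect $r$, $\dot r$, and any further controller states, and let $z\isdef(F,\phi,p,q,y)$.
A function of $(t,z)$ is \emph{regular} if it is smooth everywhere, including at $F=0$.
An \emph{inverting controller} is one for which
\begin{align}
 \ddot F=F\omega^2+a,\qquad FM=-2\hat J(y)p\omega+Jc,\qquad \dot y=A+Bp\omega,
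 \label{eq:class}
\end{align}
where $a,c,A,B$ are regular and $\hat J(y)$ is smooth.
The gains, the reference, and the true and estimated masses are absorbed in these functions.
The term $Bp\omega$ accommodates adaptation laws whose regressor contains the Coriolis term.
The closed loop is
\begin{align}
 \dot F=p,\qquad
 \dot p=\frac{|q|^2}{F}+a,\qquad
 \dot q=-\lambda\frac{pq}{F}+c,\qquad
 \dot y=A+B\frac{pq}{F},
 \label{eq:nf}
\end{align}
together with $\dot\phi=q/F$, where
\begin{align}
 \lambda(y)\isdef 2\hat J(y)/J-1 .
\end{align}

\begin{remark}
\label{rem:3d}
Consider a multicopter with attitude $R\in{\rm SO}(3)$, thrust along the third body axis, inertia $\diag(J,J,J_3)$, and estimate $\diag(\hat J,\hat J,\hat J_3)$.
Let $\omega=(\omega_1,\omega_2)$ be the body roll and pitch rates and $\omega_3$ the yaw rate. Then
\begin{align*}
 R^\rmT\ddot T=\big(F\dot\omega_2+2p\omega_2+F\omega_1\omega_3,\ -F\dot\omega_1-2p\omega_1+F\omega_2\omega_3,\ \ddot F-F|\omega|^2\big).
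\end{align*}
Set $q=F\omega\in\BBR^2$ and include $\omega_3$ in $y$.
The gyroscopic terms in $F\dot\omega$ are bilinear in $\omega_3$ and $q$, and the yaw equation has none.
If the yaw moment is regular, inversion again gives \eqref{eq:nf}, with $R$ in place of $\phi$.
We therefore take $q\in\BBR^n$, with $n=1$ for the bicopter and $n=2$ for this multicopter.
\end{remark}

Let $|z|\isdef\max\{F,|p|,|q|,|y|\}$.
Solutions are taken in $\{F>0\}$, on their maximal interval $[0,t_*)$.
A solution \emph{collapses} if $t_*<\infty$ and $|z|$ is bounded.
In that case $F$ is Lipschitz, and $F\to0$ because the solution must leave every compact set. In particular,
\begin{align}
 F(t)\le C(t_*-t),\qquad \int_0^{t_*}\frac{\rmd t}{F}=\infty .
 \label{eq:div}
\end{align}
Here and below, $C$ denotes a positive constant that may change between occurrences.
The \emph{collapse set} is the set of initial states, of plant and controller together, whose solutions collapse.
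Volume means Lebesgue measure times the invariant measure on attitudes.
The problem is to decide when the collapse set is null.

\section{Singularity Analysis}
\label{sec:threshold}

To see the mechanism, let $a=c=0$ and let $\lambda$ be constant.
Then $F^\lambda q$ is conserved, so $\ddot F$ is proportional to $F^{-1-2\lambda}$.
This centrifugal force has an infinite potential barrier at $F=0$ exactly when $\lambda\ge0$, as in the classical problem of the fall to the center \cite[\S14]{landau}.
An outer loop destroys the conservation law and can drive $q$ through zero, so a proof requires other tools.

\subsection{Trapping below the threshold}

\begin{lemma}
\label{lem:trap}
Let $t_0\ge0$, $p_0<0$, and $\hat J(y_0)<J/2$.
There exists $\delta>0$ such that every solution of \eqref{eq:nf} that satisfies
\begin{align*}
 \max\{|t-t_0|,\,F,\,|p-p_0|,\,|q|,\,|y-y_0|\}<\delta
\end{align*}
at some time $t=t_1$ collapses, and its state $y$ tends to a limit $y_*$.
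If also $\hat J(y_0)>0$ and $|\omega(t_1)|>1/\delta$, then
\begin{align}
 |\omega(t)|=(t_*-t)^{-2\hat J(y_*)/J+o(1)}\to\infty .
 \label{eq:rate}
\end{align}
\end{lemma}

\begin{proof}
Choose $\mu>0$ and a compact neighborhood $K$ of $(t,F,p,q,y)=(t_0,0,p_0,0,y_0)$, including all attitudes, on which $p\le-\mu$, $|q|\le\mu$, and $\lambda\le-\mu$.
While the solution remains in $K$, we have $t-t_1\le\delta/\mu$ and, almost everywhere,
$\frac{\rmd}{\rmd t}|q|\le-\mu|p||q|/F+C$. Hence
\begin{align*}
 |q(t)|+\mu\int_{t_1}^t\frac{|p||q|}{F}\le C\delta .
\end{align*}
Since $|q|^2\le|p||q|$ on $K$, the total variations of $p$ and $y$ are also at most $C\delta$.
For small $\delta$, the solution therefore cannot leave $K$.
It collapses, $y$ converges, and $F/(t_*-t)$ stays between two positive constants.

If $\hat J(y_0)>0$, we may also require $\lambda+1\ge\mu$ on $K$. From \eqref{eq:nf},
\begin{align*}
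 F\dot\omega=(\lambda+1)|p|\omega+c .
\end{align*}
Thus $F\frac{\rmd}{\rmd t}|\omega|\ge\mu^2|\omega|-C\ge\mu^2|\omega|/2$ whenever $|\omega|\ge1/\delta$, provided $\delta$ is small.
By \eqref{eq:div}, $|\omega|\to\infty$.
It follows that $\rmd\log|\omega|/\rmd\log F\to-\lambda(y_*)-1$, which gives \eqref{eq:rate}.
\end{proof}

\subsection{Volume expansion above the threshold}

The next lemma applies to any smooth time-varying vector field $X$ on $\{F>0\}$, with state $z=(F,\zeta)$.
Let $Z_t$ be its flow from time zero and let $D(t)=\exp\int_0^t\operatorname{div}X$ be the Jacobian of $Z_t$.
For an initial state with $F>\eps$, let $\tau_\eps$ be the first time at which $F=\eps$, and define $H_\eps(z(0))\isdef(\tau_\eps,\zeta(\tau_\eps))$.

\begin{lemma}
\label{lem:flux}
Let $\SA\subset\{F>\eps\}$ be a Borel set of initial states whose solutions reach $F=\eps$. Then
\begin{align}
 \int_\SA D(\tau_\eps)\,\rmd z(0)=\int_{H_\eps(\SA)}|\dot F|\,\rmd t\,\rmd\zeta .
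 \label{eq:flux}
\end{align}
\end{lemma}

\begin{proof}
The map $\Gamma(t,\zeta)\isdef Z_t^{-1}(\eps,\zeta)$ is smooth on an open set and maps $H_\eps(\SA)$ bijectively onto $\SA$.
Differentiating $Z_t(\Gamma(t,\zeta))=(\eps,\zeta)$ shows that the differential of $Z_t$ sends $\partial_t\Gamma$ to $-X$ and $\partial_\zeta\Gamma$ to $(0,I)$.
The absolute Jacobian of $\Gamma$ is therefore $|\dot F|/D(t)$.
The area formula, which allows this Jacobian to vanish, gives \eqref{eq:flux}.
\end{proof}

The attitude equation has zero divergence, since with the other variables fixed it generates a translation of the rotation group.
Hence, for bounded $t$ and $|z|$, the closed loop \eqref{eq:nf} satisfies
\begin{align}
 \operatorname{div}X=-n\lambda\frac{\dot F}{F}+O\Big(1+\frac{|p||q|}{F}\Big),
 \label{eq:divergence}
\end{align}
and the remainder is $O(1)$ if $B=0$.
The following lemma controls both this remainder and the variation of the estimate.

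\begin{lemma}
\label{lem:bv}
If a solution of \eqref{eq:nf} collapses and $\liminf_{t\to t_*}\lambda>0$, then $\int_0^{t_*}|p||q|/F\,\rmd t<\infty$.
\end{lemma}

\begin{proof}
Let $\lambda\ge\mu$ near $t_*$, where $0<\mu\le1$. Consider the function
\begin{align*}
 G\isdef p|q|/\rho,\qquad \rho\isdef\sqrt{p^2+|q|^2},
\end{align*}
with $G=0$ at $\rho=0$.
It is Lipschitz in $(p,q)$, with $\partial G/\partial p=|q|^3/\rho^3$ and $\partial G/\partial|q|=p^3/\rho^3$.
Near $t_*$, at times when $q\ne0$,
\begin{align*}
 \frac{\rmd}{\rmd t}(2p-G)
 \ge\frac{|q|}{F}\Big(|q|+\mu\frac{p^4}{\rho^3}\Big)-C
 \ge\frac{\mu}{3}\frac{|p||q|}{F}-C .
\end{align*}
The last step is immediate if $|q|\ge|p|$, and otherwise follows from $\rho\le\sqrt2|p|$.
When $q=0$, we have $\dot p=a$ and $\dot q=c$, so the same bound holds at almost every such time.
Since $2p-G$ is bounded, integration proves the claim.
\end{proof}

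\begin{theorem}
\label{thm:main}
Consider the closed loop \eqref{eq:nf} with regular $a,c,A,B$.
\begin{enumerate}
\item[(i)] If $\hat J(y_0)<J/2$ for some $y_0$, then the collapse set has nonempty interior. If also $\hat J(y_0)>0$, then \eqref{eq:rate} holds on a nonempty open set of initial states.
\item[(ii)] The initial states whose solutions collapse with $\liminf_{t\to t_*}\hat J>J/2$ form a null set.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{lem:trap} with $t_0=t_1=0$.

For (ii), fix such a solution.
By Lemma \ref{lem:bv}, both $\dot y$ and the remainder in \eqref{eq:divergence} are integrable on $[0,t_*)$.
Hence $\dot\lambda$ is integrable and $\lambda\to\lambda_*>0$.
Let $\ell\isdef\log(1/\eps)$. Integration by parts yields
\begin{align*}
 -\frac1\ell\int_0^{\tau_\eps}\lambda\frac{\dot F}{F}\,\rmd t
 =\lambda(y(0))\frac{\log(F(0)/\eps)}{\ell}+\int_0^{\tau_\eps}\dot\lambda\,\frac{\log(F/\eps)}{\ell}\,\rmd t .
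\end{align*}
Because $\tau_\eps$ is a first hitting time, $0\le\log(F/\eps)/\ell\le2$ on $[0,\tau_\eps]$ for small $\eps$.
As $\eps\to0$, this ratio tends to $1$ at each $t$, and $\tau_\eps\to t_*$.
By dominated convergence, the right side tends to $\lambda_*$. Therefore
\begin{align}
 D(\tau_\eps)=\eps^{-n\lambda_*+o(1)}\to\infty .
 \label{eq:expand}
\end{align}

Let $\SA_L$ consist of the initial states in (ii) with $F(0)\ge1/L$, $t_*\le L$, and $\sup|z|\le L$.
For $\SA=\SA_L$, the right side of \eqref{eq:flux} is bounded independently of $\eps$.
By \eqref{eq:expand} and Fatou's lemma, $\SA_L$ is null.
Taking the union over integers $L$ completes the proof.
\end{proof}

\subsection{Constant estimates and near misses}

Let $\SN_L(\eps)$ be the set of initial states with $F(0)\ge1/L$ for which $\tau_\eps\le L$ and $|z|\le L$ on $[0,\tau_\eps]$.
The symbol $\asymp$ denotes equality up to positive factors bounded above and below independently of $\eps$.

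\begin{theorem}
\label{thm:const}
Consider \eqref{eq:nf} with regular $a,c,A$, with $B=0$, and with constant $\hat J$.
For every sufficiently large $L$, as $\eps\to0$,
\begin{align}
 \vol\SN_L(\eps)\asymp
 \begin{cases}
  1, & \hat J<J/2,\\
  (\log(1/\eps))^{-n/2}, & \hat J=J/2,\\
  \eps^{\,n(2\hat J/J-1)}, & \hat J>J/2.
 \end{cases}
\end{align}
The collapse set is null if and only if $\hat J\ge J/2$.
\end{theorem}

\begin{proof}
The set $\SN_L(\eps)$ lies in $\{|z|\le L\}$, so the case $\lambda<0$ follows from Theorem \ref{thm:main}(i).
Let $\lambda\ge0$, and write $\tau=\tau_\eps$ and $\ell=\log(1/\eps)$.
By \eqref{eq:divergence}, $D(\tau)\asymp\eps^{-n\lambda}$ uniformly on $\SN_L(\eps)$. Lemma \ref{lem:flux} then gives
\begin{align}
 \vol\SN_L(\eps)\asymp\eps^{n\lambda}\int_{H_\eps(\SN_L(\eps))}|p|\,\rmd t\,\rmd\zeta .
 \label{eq:volN}
\end{align}

\emph{Upper bounds.}
The integral in \eqref{eq:volN} is bounded, which settles $\lambda>0$.
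If $\lambda=0$, then $|\dot q|\le C$, so $|q(\tau-s)|^2\ge\frac12|q(\tau)|^2-Cs^2$.
Also $F(\tau-s)\le\eps+Ls$.
Integrating the equation for $p$ yields
\begin{align*}
 C\ge\int_0^\tau\frac{|q(\tau-s)|^2}{\eps+Ls}\,\rmd s
 \ge\frac{|q(\tau)|^2}{2L}\log\frac{\eps+L\tau}{\eps}-C .
\end{align*}
Since $\eps+L\tau\ge F(0)\ge1/L$, we obtain $|q(\tau)|^2\le C/\ell$.
The integral in \eqref{eq:volN} is thus at most $C\ell^{-n/2}$.

\emph{Lower bounds.}
Let $(\eta,\Lambda)\isdef(1,1/\lambda)$ if $\lambda>0$, and $(\eta,\Lambda)\isdef(\ell^{-1/2},2)$ if $\lambda=0$.
Let $L_0\isdef6+\Lambda$, and let $C_0\ge L_0$ bound $|a|,|c|,|A|$ for $t\le1$ and $|z|\le L_0$. Set $\delta\isdef1/C_0$.
Consider terminal data with any attitude and
\begin{align}
 \tau\in[\delta/2,\delta],\quad F=\eps,\quad p\in[-3,-2],\quad |q|\le\eta,\quad |y|\le1,
 \label{eq:terminal}
\end{align}
and solve backward, writing $t=\tau-s$.
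As long as $|z|\le L_0$, the inequality $\dot p\ge-C_0$ gives $p\le-1$, and hence $F\ge\eps+s$.
Since $\frac{\rmd}{\rmd t}(F^\lambda q)=F^\lambda c$ and $F$ is monotone,
\begin{align*}
 |q|\le\eta(\eps/F)^\lambda+C_0s,\qquad
 \int_t^\tau\frac{|q|^2}{F}\le\int_0^\delta\Big(\frac{2\eta^2\eps^{2\lambda}}{(\eps+s)^{1+2\lambda}}+2C_0^2s\Big)\rmd s\le\Lambda+1
\end{align*}
for small $\eps$.
Thus $|p|\le5+\Lambda$ and $F,|q|,|y|\le2$.
The bound $|z|\le L_0$ is never attained, so the solution extends back to $t=0$, where $F\ge\delta/2$.
For $L\ge2/\delta$, all data \eqref{eq:terminal} therefore lie in $H_\eps(\SN_L(\eps))$, and the integral in \eqref{eq:volN} is at least $\eta^n/C$.

Finally, each collapsing initial state belongs to $\bigcap_{\eps<1/L}\SN_L(\eps)$ for all large integers $L$.
The collapse set is therefore null for $\lambda\ge0$.
\end{proof}

Under a growth condition, escape to infinity can also be excluded.
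The condition holds for the bicopter law \eqref{eq:dfl} with any linear outer loop.

\begin{corollary}
\label{cor:global}
In Theorem \ref{thm:const}, suppose that $|a|+|c|+|A|\le C(1+|z|)$ on each bounded time interval.
Then almost every solution exists for all $t\ge0$ with $F>0$ if and only if $\hat J\ge J/2$.
\end{corollary}

\begin{proof}
It suffices to show that $|z|$ is bounded when $\lambda\ge0$ and $t_*<\infty$.
For $\lambda>0$, let $E\isdef1+F^2+\lambda p^2+|q|^2+|y|^2$.
The singular terms cancel in $\dot E$, so $\dot E\le CE$.

For $\lambda=0$, define $p^-\isdef\max\{-p,0\}$, $\bar F(t)\isdef\max\{1,\max_{[0,t]}F\}$, and $S(t)\isdef1+\int_0^t(1+|z|)$.
From $\dot p\ge a$, $\dot q=c$, and $\dot y=A$, we obtain $p^-,|q|,|y|\le CS$.
Since $\int_0^t|p|\le\bar F+2\int_0^tp^-$, it follows that $S\le C\bar F+C\int_0^tS$.
Gronwall's inequality gives
\begin{align*}
 S,\ p^-,\ |q|,\ |y|\le C_1\bar F
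\end{align*}
for a constant $C_1$.

Suppose that $\bar F$ is unbounded.
Choose $t_0$ with $F(t_0)=\bar F(t_0)$ and $C_1(t_*-t_0)\le1/2$.
For $t\ge t_0$, the value $\bar F(t)$ is attained by $F$ in $[t_0,t]$, so the bound on $p^-$ gives $F(t)\ge\bar F(t)/2$.
Then $|q|^2/F\le2C_1|q|$, and Gronwall's inequality bounds $|z|$, a contradiction.

Hence $F,S,p^-,|q|,|y|$ are bounded and $a$ is integrable.
Since $p-\int a$ is nondecreasing, either $p$ is bounded or $p\to+\infty$.
In the latter case $F$ eventually increases, so $|q|^2/F$ is bounded and $\dot p$ is integrable, again a contradiction.
\end{proof}

\section{Adaptive Backstepping Control}
\label{sec:adaptive}

This section repeats the construction of \cite{source} with a free weight in the last error.
We include the reference derivatives and rederive each formula, since some printed expressions in \cite{source}, such as the sign of $\xi_4$, must be adjusted for the Lyapunov identity to hold.
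The results concern the rederived law.

Let $r_\rmd$ be a smooth reference with bounded second, third, and fourth derivatives.
Define $d\isdef\ddot r_\rmd+g\hat\jmath$ and $\theta\isdef1/m$.
All gains $k_i,\gamma_i$ are positive, $\hat m$ estimates $m$, and $\hat\theta$ and $\hat\vartheta$ estimate $\theta$.

\subsection{$e_1$ and $e_2$ stabilization}

Define $e_1\isdef r-r_\rmd$, $e_2\isdef\dot e_1+k_1e_1$, and $\Phi\isdef e_1+k_1\dot e_1-d$. Let
\begin{align}
 \xi_3\isdef-\hat m\Phi-k_2e_2,\qquad e_3\isdef T-\xi_3,\qquad \dot{\hat m}=\gamma_1e_2^\rmT\Phi .
 \label{eq:mhat}
\end{align}
Since $\ddot e_1=\theta T-d$,
\begin{align}
 \dot e_1=-k_1e_1+e_2,\qquad
 \dot e_2=-e_1-\theta k_2e_2+\theta e_3-\theta(\hat m-m)\Phi .
 \label{eq:e2}
\end{align}

\subsection{$e_3$ stabilization}

Differentiation gives $\dot\xi_3=\beta-\theta\kappa T$, where $\kappa\isdef k_1\hat m+k_2$ and
$\beta\isdef-\dot{\hat m}\Phi-(\hat m+k_1k_2)\dot e_1+\kappa d+\hat m\dot d$.
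Let
\begin{align}
 w\isdef\beta-\hat\theta(e_2+\kappa T)-k_3e_3,\qquad
 \dot{\hat\theta}=\gamma_2e_3^\rmT(e_2+\kappa T).
 \label{eq:thetahat}
\end{align}
Then
\begin{align}
 \dot e_3=-k_3e_3-\theta e_2-(\hat\theta-\theta)(e_2+\kappa T)+(\dot T-w).
 \label{eq:e3}
\end{align}
Note that $w$ is a polynomial in $(e_1,e_2,T,\hat m,\hat\theta,d,\dot d)$ and that $\partial w/\partial T=-\sigma I$, where $\sigma\isdef\hat\theta\kappa+k_3$.
Hence
\begin{align*}
 \dot w=w_0-\sigma\dot T+\theta\psi,\qquad \psi\isdef(\partial w/\partial e_2)T,
\end{align*}
where $w_0$ is a known polynomial in the same variables and $\ddot d$.
We estimate $\dot w$ by $v\isdef w_0-\sigma\dot T+\hat\vartheta\psi$.

\subsection{$e_4$ stabilization}

Let $x_4\isdef(\dot F,\omega)$ and $\SG\isdef[\,b\ \ Fb_\perp]$, so that $\dot T=\SG x_4$. Define
\begin{align}
 \xi_4\isdef\SG^{-1}w=(w_\parallel,\,w_\perp/F),\qquad
 e_4\isdef W(x_4-\xi_4),\qquad W\in\{I,\ \SG,\ F^{-1}I\}.
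\end{align}
With $Q\isdef\SG W^{-1}$, we have $\dot T-w=Qe_4$.
Also $\dot\xi_4=\Sigma+(\theta-\hat\vartheta)\SG^{-1}\psi$, where
\begin{align}
 \Sigma\isdef\SG^{-1}(v-\dot\SG\xi_4)
 =\Big(v_\parallel+\omega w_\perp,\ \frac{v_\perp-\omega w_\parallel}{F}-\frac{\dot Fw_\perp}{F^2}\Big).
 \label{eq:Sigma}
\end{align}
Let $\hat J=h(\chi)$, where $h:\BBR\to\BBR$ is smooth and strictly increasing, and $h(\chi_0)=J$ for some $\chi_0$.
Consider the control law
\begin{align}
 u=\diag(1,\hat J)\,\alpha-k_4W^{-1}e_4,\qquad
 \alpha\isdef\Sigma-W^{-1}(\dot WW^{-1}e_4+Q^\rmT e_3),
 \label{eq:u}
\end{align}
and the update laws
\begin{align}
 \dot{\hat\vartheta}=-\gamma_3e_4^\rmT Q^{-1}\psi,\qquad
 \dot\chi=-\gamma_4\alpha_2\,e_4^\rmT W_2,
 \label{eq:Jhat}
\end{align}
where $W_2$ is the second column of $W$.
The design of \cite{source} corresponds to $W=I$ and $h(\chi)=\chi$.
With $\Theta\isdef\diag(1,1/J)$, we have $\dot x_4=\Theta u$, and thus
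\begin{align}
 \dot e_4=-k_4W\Theta W^{-1}e_4-Q^\rmT e_3+(\hat\vartheta-\theta)Q^{-1}\psi+(\hat J/J-1)\alpha_2W_2 .
 \label{eq:e4}
\end{align}

Consider the function
\begin{align*}
 V\isdef\frac12\sum_{i=1}^4|e_i|^2+\frac{\theta(\hat m-m)^2}{2\gamma_1}+\frac{(\hat\theta-\theta)^2}{2\gamma_2}+\frac{(\hat\vartheta-\theta)^2}{2\gamma_3}+\frac1{\gamma_4J}\int_{\chi_0}^{\chi}(h(s)-J)\,\rmd s .
\end{align*}
For each of the three weights, $W\Theta W^{-1}$ is symmetric with eigenvalues $1$ and $1/J$.
Using \eqref{eq:e2}, \eqref{eq:e3}, and \eqref{eq:e4} therefore yields
\begin{align}
 \dot V\le-k_1|e_1|^2-\theta k_2|e_2|^2-k_3|e_3|^2-k_4\min\{1,1/J\}|e_4|^2 .
 \label{eq:Vdot}
\end{align}

\subsection{Stability Analysis}

Inequality \eqref{eq:Vdot} is the same for all three weights, but it holds only while $F>0$.
The following theorem separates them.

\begin{theorem}
\label{thm:adaptive}
Consider the bicopter with the controller \eqref{eq:u} and the update laws \eqref{eq:mhat}, \eqref{eq:thetahat}, \eqref{eq:Jhat}, with $r_\rmd$, $h$, and the gains as above.
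Every solution either collapses, or exists for all $t\ge0$ and satisfies $e_1,e_2,e_3\to0$.
In the second case, $u$ is bounded along the solution if $\inf_t|d|>0$. Moreover:
\begin{enumerate}
\item[(a)] If $W=I$, there is a nonempty open set of initial states that collapse with $|\omega|\to\infty$. It can be chosen to contain states with any prescribed values of $\hat m,\hat\theta,\hat\vartheta,\chi$, including the true ones.
\item[(b)] If $W=\SG$, the collapse set is null if and only if $\inf h\ge J/2$.
\item[(c)] If $W=F^{-1}I$, the collapse set is null for every such $h$, including $h(\chi)=\chi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $V$ is nonnegative and proper in the errors and estimator states.
By \eqref{eq:Vdot}, these variables are bounded in terms of $V(0)$.
So are $T$, $w$, $\dot T=w+Qe_4$, and $\dot w$, since $Q\in\{\SG,I,F\SG\}$.
Hence $t_*<\infty$ implies collapse.
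If $t_*=\infty$, then $e_1,e_2,e_3$ are square integrable with bounded derivatives, so they tend to zero.
Barbalat's lemma then gives $\ddot e_1=\theta T-d\to0$.
If $\inf|d|>0$, it follows that $\inf F>0$, and $u$ is bounded.

(a) Write $e_4=(e_{41},e_{42})$ and $\xi\isdef w_\perp/F$.
Then $\dot F=w_\parallel+e_{41}$, $\omega=\xi+e_{42}$, and
\begin{align}
 \dot e_{41}&=-k_4e_{41}-b^\rmT e_3+(\hat\vartheta-\theta)\psi_\parallel,\nonumber\\
 F\dot\xi&=-(2w_\parallel+e_{41})\xi+b_\perp^\rmT\dot w-w_\parallel e_{42}.
 \label{eq:xi}
\end{align}
Fix the initial estimator states.
At $t=0$ and $T=0$, the polynomial $w(e_1,e_2)$ has a nonzero cubic part, coming from $-\gamma_1(e_2^\rmT\Phi)\Phi$.
We can thus choose $e_1,e_2,\phi$ with $w_\perp\ne0$, and then $e_4$ with $e_{41}+2|w|<-2$.
Let these variables and the estimator states range over a small neighborhood of this choice, and let $0<F(0)<\delta$.

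On this open set $V(0)$ is bounded, so $|\dot w|$ and $|\dot e_{41}|$ are bounded independently of small $\delta$.
Hence, for small $\delta$, the inequality $e_{41}+2|w|\le-1$ holds for $t<\min\{\delta,t_*\}$.
Then $\dot F\le-1$, so $t_*<\delta$.
Furthermore, \eqref{eq:xi} gives $F\frac{\rmd}{\rmd t}|\xi|\ge|\xi|-C$, and $|\xi(0)|>2C$ for small $\delta$.
By \eqref{eq:div}, $|\xi|\to\infty$, and hence $|\omega|\to\infty$.

(b) Here $Q=I$ and $\alpha=\SG^{-1}(\nu-\dot\SG x_4)$, where $\nu\isdef v-e_3$.
Both $\nu$ and $e_4=\dot T-w$ are regular, and
\begin{gather*}
 \ddot F=F\omega^2+\nu_\parallel-k_4b^\rmT e_4,\qquad
 FM=\hat J(\nu_\perp-2p\omega)-k_4b_\perp^\rmT e_4,\\
 \dot\chi=-\gamma_4(\nu_\perp-2p\omega)\,b_\perp^\rmT e_4 .
\end{gather*}
The other update laws are regular.
The controller thus has the form \eqref{eq:class} with $y=(r,\dot r,\hat m,\hat\theta,\hat\vartheta,\chi)$.
If $\inf h<J/2$, Theorem \ref{thm:main}(i) applies.
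If $\inf h\ge J/2$, then $\inf_t\hat J>J/2$ along every solution, because $\chi$ is bounded and $h$ is strictly increasing.
Theorem \ref{thm:main}(ii) then applies.

(c) Use the coordinates $(T,e_1,e_2,e_4,\hat m,\hat\theta,\hat\vartheta,\chi)$ on $\{F>0\}$. This change preserves null sets. We have
\begin{align*}
 \dot F=w_\parallel+Fe_{41},\qquad \omega=w_\perp/F+Fe_{42},\qquad
 \dot T=w+e_{41}T+e_{42}F^2b_\perp,
\end{align*}
and $\alpha=\Sigma+\dot Fe_4-F^2\SG^\rmT e_3$. By \eqref{eq:Sigma},
\begin{align}
 \frac{\partial\alpha_2}{\partial e_{42}}=-\sigma F-w_\parallel+\dot F=F(e_{41}-\sigma).
 \label{eq:cancel}
\end{align}
The factor $F$ in \eqref{eq:cancel} cancels the factor $1/F$ in $W_2$.
Hence \eqref{eq:e4} contributes
\begin{align*}
 -k_4(1+1/J)+(\hat J/J-1)(e_{41}-\sigma)
\end{align*}
to the divergence.
The equation for $T$ contributes $2(e_{41}-\sigma)$, because the planar field $F^2b_\perp$ is divergence free.
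The equations for $e_1,e_2,\hat m,\hat\theta$ are polynomial.
Finally, $\dot{\hat\vartheta}$ does not depend on $\hat\vartheta$, and $\dot\chi$ does not depend on $\chi$.
The divergence is therefore bounded on sublevel sets of $V$, even though the vector field need not be.

Let $\SA_L$ be the set of collapsing initial states with $F(0)\ge1/L$, $V(0)\le L$, and $t_*\le L$.
On $\SA_L$, the Jacobian of the flow in these coordinates is at least $1/C$.
Now replace $T$ by $(F,\phi)$.
Since $\rmd T=F\,\rmd F\,\rmd\phi$, the new Jacobian satisfies $D(\tau_\eps)\ge F(0)/(C\eps)$.
The right side of \eqref{eq:flux} is bounded independently of $\eps$, so $\vol\SA_L\le C\eps$ for all small $\eps$.
Thus every $\SA_L$ is null.
\end{proof}

\begin{remark}
For $h(\chi)=J_0+e^\chi$, the requirement in (b) is $J/2\le J_0<J$, so that design needs the inertia to within a factor of two.
Design (c) with $h(\chi)=\chi$ needs only $m,J>0$, and it never divides by an estimate.
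Part (a) does not contradict the local stability statement in \cite{source}, which presumes $F\ne0$.
The input bound in Theorem \ref{thm:adaptive} depends on the solution, and none is claimed for references that approach free fall.
\end{remark}

\section{Analytical Examples}
\label{sec:examples}

Both examples use the bicopter law \eqref{eq:dfl} with constant $\hat J>0$.

\subsection{Thrust reversal}

Let $\nu=0$, so that the controller intends to move $T$ along a straight line.
Then $F^\lambda q$ and $\lambda p^2+q^2$ are conserved.
If $\hat J<J/2$, these two integrals show that the solution collapses exactly when
\begin{align*}
 p(0)<0,\qquad |q(0)|\le\sqrt{1-2\hat J/J}\;|p(0)| .
\end{align*}
For $\hat J=0.4J$, every initial $\dot T$ within $24^\circ$ of $-T$ leads to collapse.

If $\hat J>J/2$ and $q\ne0$, then $\rmd p/\rmd\phi=q$ and $\rmd q/\rmd\phi=-\lambda p$.
Measuring $\phi$ from the point of least thrust gives
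\begin{align*}
 F=F_{\min}\big(\cos(\sqrt\lambda\,\phi)\big)^{-1/\lambda}.
\end{align*}
Over the complete passage, the bicopter rolls through $\pi/\sqrt{2\hat J/J-1}$.
This is the intended half turn when $\hat J=J$, and a full turn when $\hat J=5J/8$.
At $\hat J=J/2$, the orbit is $F=F_{\min}e^{\phi^2/2}$, and the total roll angle is infinite.

\subsection{Descent from hover}

Collapse does not require an unusual initial state.
Let the bicopter start at hover at the origin, with the mass known, a constant target $r_\rmd$, and
\begin{align*}
 \nu=-mk_1(r-r_\rmd)-mk_2\dot r-k_3(T-mg\hat\jmath)-k_4\dot T,\qquad k_i>0 .
\end{align*}
For $r_\rmd=-\Delta\hat\jmath$, the motion is vertical, $q\equiv0$, and $F=mg+\Delta f(t)$.
Here $f$ is independent of $\Delta$, with $f(0)=\dot f(0)=0$ and $\ddot f(0)=-mk_1$.
For every sufficiently large $\Delta$, the thrust therefore reaches zero with $p<0$.

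Moving the target is equivalent to moving the initial position.
If $\hat J<J/2$, Lemma \ref{lem:trap} and continuous dependence show that collapse persists for all nearby targets and all nearby initial states.
If $\hat J\ge J/2$, Corollary \ref{cor:global} shows that almost every perturbation of the initial state removes it.

\section{Conclusions}
\label{sec:conclusions}

For inversion of the extended bicopter dynamics with a constant inertia estimate, collapse of the thrust is exceptional exactly when the estimate is at least half the true inertia.
No smooth outer loop changes this threshold, and the inertia ratio alone sets the exponent of the near-miss volume.
In adaptive backstepping, the Lyapunov inequality does not decide whether collapse is exceptional.
The weight in the last error matters, and dividing that error by the thrust gives tracking from almost every initial state with only the signs of the parameters known.

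Two questions remain open.
For a multicopter with three distinct principal inertias, the gyroscopic mismatch is as singular as the Coriolis term, and the threshold is not known.
It is also not known what replaces the near-miss law when the moment saturates.

\end{document}
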